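# Convergence Rate of DIRECT for Almost Every Hölder Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

DIRECT minimizes a function on the unit cube of $\mathbb R^d$ using only its values. For fixed $d$, Brise and Gärtner gave the bound $O(\epsilon^{-2d})$ on the number of evaluations it takes to sample within distance $\epsilon$ of the minimizers. We show that for almost every $\alpha$-Hölder function, $0<\alpha<1$, in the sense of prevalence, $O(\epsilon^{-(1-\alpha)d})$ evaluations suffice if the balance parameter of DIRECT is zero. This order is attained on an open set of functions, and we obtain matching bounds for every balance parameter in $[0,1]$. For almost every continuous function, $O(\epsilon^{-d}\log\log(1/\epsilon))$ evaluations suffice. For an arbitrary function with values in $[-1,1]$, perturbed by independent uniform noise of size $\sigma\le 1/2$, the bound is $O(\epsilon^{-d}\log(1/\sigma))$ with high probability.

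## 1 Introduction

The DIRECT algorithm of Jones, Perttunen, and Stuckman [10] is a standard tool for global optimization without derivatives. It works in rounds, each of which refines boxes of many sizes at once. Brise and Gärtner [6, Theorem 4.5] showed that $O(d^{d+2}(2\epsilon)^{-2d})$ evaluations bring a sample within distance $\epsilon$ of every minimizer. The exponent $2d$ has two sources: their analysis allows order $\epsilon^{-d}$ rounds, and order $k^2$ evaluations in the first $k$ rounds.

We improve both estimates for objectives that have received an arbitrarily small random perturbation. For bounded functions with independent noise, $k$ rounds cost only $O(k)$ evaluations, which halves the exponent (Theorem 4.6). For $\alpha$-Hölder functions with $0<\alpha<1$, a perturbation that is small in the Hölder norm has the same effect and also reduces the number of rounds. Our main result (Theorem 4.10) is that, for fixed $d$ and almost every such function $F$,

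$$O\left(\left(\frac{\epsilon^\alpha+\theta|F_{\min}|}{\epsilon}\right)^{d}\right)$$

evaluations suffice, where $\theta\in[0,1]$ is the balance parameter. This order cannot be improved (Theorem 5.2). The upper bounds concern perturbed or typical functions; we do not claim them for every individual function.

## 2 Basics & DIRECT Algorithm

The objective is a function $F$ on $\Delta_d=[0,1]^d$, with minimum value $F_{\min}$. We write $|x|$ for the Euclidean norm. For $0<\alpha<1$, let $C^\alpha$ be the Banach space of functions on $\Delta_d$ with finite norm

$$\|F\|_\alpha=\max\Big\{\sup|F|,\ \sup_{x\ne y}\frac{|F(x)-F(y)|}{|x-y|^\alpha}\Big\}.$$

A *triadic cube* of level $\ell$ is one of the closed cubes of side $3^{-\ell}$ in the regular grid on $\Delta_d$. Let $Z$ be the set of centers of triadic cubes. For $z\in Z$, let $Q_z$ be the largest triadic cube with center $z$, and let $\ell(z)$ be its level.

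DIRECT maintains a partition of $\Delta_d$ into closed boxes, called *cells*, starting with $\Delta_d$ itself. The *samples*, meaning the points evaluated so far, are the centers $c_R$ of the cells $R$. A cell of *level* $\ell$ and *stage* $q\in\{0,\dots,d-1\}$ has $q$ sides of length $3^{-\ell-1}$ and $d-q$ sides of length $3^{-\ell}$. Its *depth* is $h=d\ell+q$, its volume is $3^{-h}$, and its *radius* (half its diameter) is

$$r(R)=\tfrac12\,3^{-\ell}\sqrt{d-8q/9}.\tag{1}$$

The radius decreases strictly with the depth. With $r_\ell=\frac{\sqrt d}{2}3^{-\ell}$, we have $r_{\ell+1}<r(R)\le r_\ell$.

To subdivide $R$, the algorithm evaluates $F$ at $c_R\pm3^{-\ell-1}e_i$ for each long direction $i$, at a cost of at most $2d$ evaluations. It sorts these directions by the smaller of their two values, breaking ties by index. It then trisects $R$ along the first direction, the middle piece along the second, and so on. Each final piece is either a cell of level $\ell$ and higher stage, or a triadic cube of level $\ell+1$. The piece around $c_R$ is of the second kind.

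At the start of round $k\ge1$, let $\mu_k$ be the least level of a cell and $b_k$ the least sampled value. A sample with value $b_k$ is an *incumbent*. The *target* is $T_k=b_k-\theta|b_k|$. Throughout, $\theta\in[0,1]$; this parameter is called $\varepsilon$ in [6, 10]. Since $b\mapsto b-\theta|b|$ is nondecreasing, $T_k$ is nonincreasing in $k$, and

$$T_k\ge F_{\min}-\theta|F_{\min}|.\tag{2}$$

**Definition 2.1** ([10]). A cell $R$ is *potentially optimal* in round $k$ if, for some $K>0$,

(i) $F(c_R)-Kr(R)\le F(c_{R'})-Kr(R')$ for all current cells $R'$, and

(ii) $F(c_R)-Kr(R)\le T_k$.

Each round *selects* all potentially optimal cells and subdivides them. Let $n(k)$ be the number of samples after round $k$. We put $N_F(\epsilon)=n(k)$ for the least $k$ such that, after round $k$, every minimizer has a sample at distance less than $\epsilon$.

**Definition 2.2** ([9]). A Borel subset $P$ of a Banach space is *prevalent* if there is a random element $\xi$ with compactly supported law such that, for every $f$ in the space, $f+\xi\in P$ almost surely. We then say that *almost every* element lies in $P$.

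Prevalent sets are dense, and in finite dimension prevalence means full Lebesgue measure [9].

The sets to which we apply this definition are Borel. Indeed, the first $k$ rounds are determined by Borel conditions on finitely many values of $F$. The continuous functions whose minimizers all lie at distance less than $\epsilon$ from a given finite set form an open set. Finally, $N_F$ is monotone, so our asymptotic bounds need only be tested at $\epsilon=2^{-j}$.

## 3 Related Work

Convergence of DIRECT, without a rate, was shown in [10]. Finkel and Kelley [8] studied the cluster points of its samples. The closest work to ours is [6]. We use its levels and stages and its way of counting rounds, and we replace its quadratic count of evaluations. Al-Dujaili, Suresh, and Sundararajan [1] give worst-case finite-time estimates under local Hölder continuity for a family of methods that includes DIRECT.

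More is known about related algorithms. Munos [13] analyzes DOO and SOO by counting near-optimal cells, and Bartlett, Gabillon, and Valko [3] sharpen this approach. Bachoc, Cesari, and Gerchinovitz [2] express such counts as integrals. Our Lemma 4.8 adapts these ideas to DIRECT. Lera and Sergeyev [11] modify the selection rule to suit Hölder functions, whereas we leave it unchanged.

Smoothed analysis is due to Spielman and Teng [14], and Cortild and Cartis [7] apply it to classical methods of continuous optimization. We know of no published analysis of this kind for DIRECT. Our use of random series with uniform coefficients to prove prevalence follows Bochi and Zhang [5]. Lemma 4.9 is a variant of the isolation arguments of Beier and Vöcking [4] and of the one-parameter argument of Morris [12]. The main new ingredient is the charging argument in Lemma 4.5.

## 4 Convergence Results

We begin with some elementary facts about a run.

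**Observation 4.1.**

(a) *During the whole run, at most $3^h\operatorname{vol}(Q)$ cells of depth $h$ occur inside a cube $Q\subseteq\Delta_d$.*

(b) *Every round selects a largest cell, and $k\le3^{d(\mu_k+1)}$.*

(c) *Every triadic cube of level less than $\mu_k$ has been a cell and was selected before round $k$.*

(d) *If the sampled values are distinct, each round selects at most one cell of each depth, and $3^{d(\mu_k-1)}\le k$.*

(e) *If $z$ is sampled while subdividing a cell of level $\ell$, then $\ell(z)=\ell+1$, and no earlier sample lies in the interior of $Q_z$.*

*Proof.* Any two cells of a run are nested or have disjoint interiors, which gives (a).

Among the largest cells, one with the least value satisfies Definition 2.1 for large $K$. So the first $k$ rounds select at least $k$ cells of depth less than $d(\mu_k+1)$, and (b) follows from (a).

The ancestors of a cell include a triadic cube of every smaller level. Since the cells cover $\Delta_d$, this proves (c).

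By (i), cells of equal depth selected in the same round have equal values. With distinct values, the cubes of level $\mu_k-1$ were therefore selected in different rounds, which gives (d).

For (e), let $z=c_R\pm3^{-\ell-1}e_i$. This point is the center of a triadic cube of level $\ell+1$ inside $R$, and its $i$-th coordinate is not the midpoint of a longer triadic interval. The other samples in $R$ are centers of other cubes of level $\ell+1$. □

The next lemma is the round bound of [6, Lemma 4.4], with the integrality of levels taken into account.

**Lemma 4.2.** *Let $0<\epsilon\le1/2$. After $\big\lfloor\frac32\big(\frac{2\sqrt d}{3\epsilon}\big)^d\big\rfloor$ rounds, every cell has radius less than $\epsilon$.*

*Proof.* The maximum of $9^t(1-8t/9)$ is $8\cdot9^{1/8}/(e\ln9)<16/9$. Taking $t=q/d$ in (1) gives $r(R)\le\frac{2\sqrt d}{3}3^{-h/d}$. By Observation 4.1(a) and a geometric sum, at most $\frac32\big(\frac{2\sqrt d}{3\epsilon}\big)^d$ cells of radius at least $\epsilon$ ever occur. While any are present, each round subdivides one of them. □

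A cell much smaller than the largest one can be selected only if its value is close to the target.

**Lemma 4.3.** *If $|F|\le L$ and a cell $R$ of level $\ell$ is selected in round $k$, then*

$$F(c_R)-T_k\le18L\,3^{\mu_k-\ell}.$$

*Proof.* Let $\rho$ be the largest radius. If $r(R)\ge\rho/2$, then $F(c_R)-T_k\le3L\le6Lr(R)/\rho$. Otherwise, (i) applied to a largest cell gives $K\le4L/\rho$, and (ii) gives $F(c_R)-T_k\le4Lr(R)/\rho$. In both cases we conclude with $r(R)/\rho\le r_\ell/r_{\mu_k+1}$. □

Now we introduce randomness. Its size may decrease with the level, so that the perturbed function can be continuous.

**Definition 4.4.** Let $a_0\ge a_1\ge\dots>0$. A random function $F$ is *perturbed with strength* $(a_\ell)$ if

$$F=f+\sum_{z\in Z}W_z\psi_z$$

pointwise, where

- $f$ and the $\psi_z$ are fixed functions;
- $\psi_z(z)=1$, and $\psi_z$ vanishes outside the interior of $Q_z$;
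- the $W_z$ are independent, and $W_z$ has a density bounded by $1/(2a_{\ell(z)})$.

Suppose in addition that $|F|\le L$ always. We call a level $\ell$ *$k$-deep* if

$$324\,dL\,3^{\mu_k-\ell}\le a_{\ell+1},\tag{3}$$

and *$k$-shallow* otherwise. Let $u(k)$ be the number of cells of $k$-shallow level selected in the first $k$ rounds. The following lemma shows that the deep levels, however many there are, cost little.

**Lemma 4.5.** *Let $F$ be perturbed with strength $(a_\ell)$, let $|F|\le L$, and let $0<p<1$. Almost surely, all sampled values are distinct. With probability at least $1-p$,*

$$n(k)\le2+4d\big(k+u(k)+\log_2(1/p)\big)\qquad\text{for all }k\ge1.$$

*Proof.* The order of evaluations within a round does not affect the run. List the samples as $z_1,z_2,\dots$, treating the selected cells of each round from the smallest to the largest, and settling all remaining choices by a fixed rule. Let $\mathcal F_i$ be the $\sigma$-field generated by $F(z_1),\dots,F(z_i)$. Then $z_i$ is $\mathcal F_{i-1}$-measurable.

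*Each value is unpredictable.* Fix $z\in Z$ and compare the runs on $F$ and on $F-W_z\psi_z$. They agree until a point in the interior of $Q_z$ is sampled. By Observation 4.1(e), if $z_i=z$ in either run, then $z_i=z$ in both, with the same earlier values. Hence the event $\{z_i=z\}$, and the earlier values on this event, are determined by the coefficients other than $W_z$. Given those coefficients, $F(z)$ is $W_z$ plus a constant.

Summing over $z$, we find that the conditional density of $F(z_i)$ given $\mathcal F_{i-1}$ is at most $1/(2a_{\ell(z_i)})$. In particular, the sampled values are almost surely distinct, which we assume from now on.

*Near ties are rare.* For $i\ge2$, put

$$D_i=\Big|F(z_i)-\min_{j<i}F(z_j)\Big|,\qquad X_i=\#\Big\{m\in\mathbb N_0:\ D_i\le\frac{3^{-m}a_{\ell(z_i)}}{18d}\Big\}.$$

The density bound gives $\Pr(X_i>m\mid\mathcal F_{i-1})\le3^{-m}/(18d)$. Therefore

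$$\mathbb E\big[2^{X_i}\mid\mathcal F_{i-1}\big]=1+\sum_{m\ge0}2^m\Pr(X_i>m\mid\mathcal F_{i-1})\le1+\frac1{6d}\le2^{1/(4d)}.$$

So $\prod_{i=2}^n2^{X_i-1/(4d)}$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, the probability that it ever reaches $1/p$ is at most $p$. Outside this event,

$$\sum_{i=2}^nX_i\le\frac n{4d}+\log_2(1/p)\qquad\text{for all }n.\tag{4}$$

*Deep selections are charged to near ties.* Compare $z_i$ with the best of $z_1,\dots,z_{i-1}$, and call the worse of the two points the *loser* of step $i$. At the start of a round, each sample other than the incumbent has lost exactly one earlier step.

Let $y$ be the loser of step $i$. Let $R$ be the cell whose subdivision produced $z_i$; it has level $\ell(z_i)-1$. We claim that in all later rounds the cell centered at $y$ has level at least $\ell(z_i)-1$. There are two cases.

- If $y$ was sampled in the same round as $z_i$, then by our ordering it came from a cell no larger than $R$.
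- Otherwise $y$ was the incumbent at the start of that round. If $R'$ was its cell, condition (i) for $R$ gives $K(r(R)-r(R'))\ge F(c_R)-F(y)\ge0$. So $R'$ was no larger than $R$.

This proves the claim.

Now fix $k$. Suppose that after the round of step $i$, and up to round $k$, the cell centered at $y$ is selected $m+1$ times at $k$-deep levels $\ell_0,\dots,\ell_m$. Each selection raises its level by one, so $\ell_m\ge\ell_0+m$. The claim gives $\ell_0+1\ge\ell(z_i)$. If the last of these selections takes place in round $j\le k$, then Lemma 4.3 and (3) give

$$D_i\le F(y)-b_j\le18L\,3^{\mu_k-\ell_m}\le\frac{3^{-m}a_{\ell_0+1}}{18d}\le\frac{3^{-m}a_{\ell(z_i)}}{18d}.$$

Thus $m+1\le X_i$.

At most $k$ selections in the first $k$ rounds concern the current incumbent, and $u(k)$ are shallow. We have just bounded the number of all others by $\sum_{i=2}^{n(k)}X_i$. By (4),

$$n(k)\le1+2d\Big(k+u(k)+\frac{n(k)}{4d}+\log_2(1/p)\Big).$$

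Solving for $n(k)$ completes the proof. □

To apply the lemma we must bound $u(k)$. Suppose all $k$-shallow levels are less than $\mu_k+\Lambda$, where $\Lambda\ge0$. By Observation 4.1(a) and (d), at most $3^{d(\mu_k-1)}\le k$ cells of level at most $\mu_k-2$ ever occur. Each other level contributes at most $d$ selections per round. Hence

$$u(k)\le k+dk(\Lambda+2).\tag{5}$$

This already removes the square from the bound of [6], without any continuity assumption.

**Theorem 4.6.** *Let $f:\Delta_d\to\mathbb R$, and let $F$ arise by adding independent noise, with densities bounded by $1/(2\sigma)$, to the values $f(z)$, $z\in Z$. Assume $|F|\le L$, and let $0<p<1$. With probability at least $1-p$, the following holds for all $\epsilon\in(0,1/2]$. After at most*

$$12\,d^2\log_3\Big(\frac{324\,dL}{\sigma}\Big)\Big(\frac{2\sqrt d}{3\epsilon}\Big)^d+4d\log_2\frac1p$$

*evaluations of $F$, every point of $\Delta_d$, and so every minimizer of $f$ or $F$, has a sample at distance less than $\epsilon$.*

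*Proof.* Definition 4.4 applies with $a_\ell=\sigma$ and with $\psi_z$ the indicator of $\{z\}$. Inequality (5) holds with $\Lambda=\log_3(324dL/\sigma)$. The density bound forces $\sigma\le L$, so $\Lambda\ge5$. Lemma 4.5 then gives $n(k)\le8d^2\Lambda k+4d\log_2(1/p)$. Insert the value of $k$ from Lemma 4.2. □

For continuous perturbations we use, from now on, the tent functions

$$\psi_z(x)=\max\{0,\ 1-2\cdot3^{\ell(z)}\|x-z\|_\infty\}.$$

Those of equal level have supports with disjoint interiors.

**Theorem 4.7.** *Fix $d$ and $\theta\in[0,1]$. Almost every $F$ in $C(\Delta_d)$, with the supremum norm, satisfies $N_F(\epsilon)=O(\epsilon^{-d}\log\log(1/\epsilon))$ as $\epsilon\to0$.*

*Proof.* Let $a_\ell=(\ell+2)^{-2}$ and $\xi=\sum_zW_z\psi_z$, with independent $W_z$ uniform on $[-a_{\ell(z)},a_{\ell(z)}]$. Summed by levels, the series converges in norm, uniformly over the compact product of the coefficient intervals. So the law of $\xi$ has compact support.

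Fix a continuous $f$, and put $F=f+\xi$ and $L=\sup|f|+1$. A $k$-shallow level satisfies $3^{\ell-\mu_k}<324dL(\ell+3)^2$, so $\ell\le\mu_k+O(\log(\mu_k+3))$. By Observation 4.1(d), (5), and Lemma 4.5 with $p\to0$, almost surely $n(k)=O(k\log\log k)$. Now apply Lemma 4.2. □

For Hölder functions, the minimizer can be reached long before all cells are small. Write $g=F-F_{\min}$. The selected cells of level $\ell$ have distinct centers, and each contains the triadic cube of level $\ell+1$ around its center. Over the whole run, therefore,

$$\#\{R\text{ selected of level }\ell:\ \textstyle\sup_Rg\le t\}\le3^{d(\ell+1)}\operatorname{vol}\{g\le t\}.\tag{6}$$

Take $t=A3^{-\ell}$ with $A>0$, sum over $\ell$, and exchange sum and integral. This gives

$$\#\{R\text{ selected}:\ \textstyle\sup_Rg\le A3^{-\operatorname{level}(R)}\}\le2(3A)^d\displaystyle\int_{\Delta_d}g^{-d}.\tag{7}$$

**Lemma 4.8.** *Let $\|F\|_\alpha\le L$ and $\int g^{-d}\le I<\infty$, and put $C_0=2(3\sqrt d)^dI$. Let $\delta>0$, $K\ge2L\delta^{\alpha-1}$ and $k>C_0K^d$. At the start of round $k$, either every cell containing a minimizer has radius less than $\delta$, or $T_k<F_{\min}-K\delta/2$.*

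*Proof.* Suppose both alternatives fail in round $k$. Then they fail in every round $j\le k$. In round $j$, some cell $R^*$ with $r(R^*)\ge\delta$ contains a minimizer, and $g(c_{R^*})\le Lr(R^*)^\alpha\le Kr(R^*)/2$. A cell $R$ minimizing $g(c_R)-Kr(R)$ therefore has

$$g(c_R)-Kr(R)\le-K\delta/2.$$

It satisfies (i) and (ii), so it is selected. Since $g\ge0$, we have $r(R)\ge\delta/2$, and hence $Lr(R)^\alpha\le Kr(R)$. It follows that

$$\textstyle\sup_Rg\le2Kr(R)\le\sqrt d\,K3^{-\operatorname{level}(R)}.$$

We have found $k$ different selected cells with this property. By (7), $k\le C_0K^d$, a contradiction. □

We need a perturbation that is small in $C^\alpha$ and makes $\int g^{-d}$ finite. Put

$$\gamma=\frac{1+\alpha}2,\qquad\beta=\frac{\alpha}{\alpha+\gamma(1-\alpha)}.$$

Then $\alpha<\beta<\gamma<1$, where $\beta<\gamma$ is equivalent to $\alpha<2\gamma^2$. Moreover,

$$\frac1{1-\beta}-\frac{\alpha}{\gamma(1-\alpha)}=1.\tag{8}$$

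Let $a_\ell=a3^{-\beta\ell}$ and define

$$\xi(x)=\sum_{\ell\ge0}\Big(\sum_{i=1}^d\big(U_{\ell,i}\cos(3^\ell x_i)+V_{\ell,i}\sin(3^\ell x_i)\big)+\sum_{z:\,\ell(z)=\ell}W_z\psi_z(x)\Big).\tag{9}$$

All coefficients are independent, and those in the $\ell$-th summand are uniform on $[-a_\ell,a_\ell]$.

The $\ell$-th summand is bounded by $(2d+1)a_\ell$ and has Lipschitz constant at most $(2d+2)3^\ell a_\ell$. Since $\min\{1,t\}\le t^\alpha$, its $C^\alpha$ norm is at most $(4d+4)a3^{-(\beta-\alpha)\ell}$. Given $\sigma>0$, we choose $a$ so that these bounds sum to $\sigma$. Then $\|\xi\|_\alpha\le\sigma$ always. As in Theorem 4.7, the law of $\xi$ has compact support, now in $C^\alpha$.

**Lemma 4.9.** *For $0<p<1$ there is $c=c(d,\alpha,\sigma,p)>0$ with the following property. For every continuous $f$, with probability at least $1-p$, the function $F=f+\xi$ has a minimizer $x^*$ such that*

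$$g(x)\ge c\,\|x-x^*\|_\infty^\gamma\qquad\text{for all }x\in\Delta_d.$$

*Proof.* Fix $\ell$ and put $t=c3^{-\gamma\ell}$. Let $\phi$ be one of the $2d$ trigonometric functions of frequency $3^\ell$ in (9). Condition on all other coefficients, so that $F=H+w\phi$ with $H$ fixed and $w$ uniform on $[-a_\ell,a_\ell]$.

Call a point *$t$-optimal* for $w$ if its value is within $t$ of the minimum of $H+w\phi$. Call $w$ *bad* if it has $t$-optimal points $x,y$ with $\phi(x)-\phi(y)\ge1/5$. By compactness, this is a closed condition on the coefficients.

If $y$ is $t$-optimal for $w$ and $x'$ is $t$-optimal for $w'$, adding the two optimality inequalities gives

$$(w'-w)\big(\phi(x')-\phi(y)\big)\le2t.$$

Let $w_1<\dots<w_s$ be bad values with gaps at least $20t$, and let $x^{(j)},y^{(j)}$ be their witnesses. Then

$$\phi(x^{(j+1)})\le\phi(y^{(j)})+\tfrac1{10}\le\phi(x^{(j)})-\tfrac1{10}.$$

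Since $-4/5\le\phi(x^{(j)})\le1$, we have $s\le19$. A maximal such family shows that the bad values are covered by $19$ intervals of length $40t$. So $w$ is bad with probability at most $400t/a_\ell$.

Over all $\ell$ and $\phi$, these probabilities sum to at most $800d(c/a)\sum_\ell3^{-(\gamma-\beta)\ell}$. Choose $c$ to make this equal to $p$.

Suppose no coefficient is bad. Let $x^*$ be a minimizer and $x\ne x^*$. Choose $\ell$ and $i$ with

$$3^{-\ell-1}<|x_i-x_i^*|=\|x-x^*\|_\infty\le3^{-\ell}.$$

The points of the unit circle with angles $3^\ell x_i$ and $3^\ell x_i^*$ are at distance more than $2\sin(1/6)>\sqrt2/5$. So their cosines or their sines differ by more than $1/5$. Hence $x$ is not $t$-optimal, that is, $g(x)>c3^{-\gamma\ell}\ge c\|x-x^*\|_\infty^\gamma$. □

We can now prove the main result. Inequality (5) would cost a logarithmic factor here, so we count the shallow selections more carefully.

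**Theorem 4.10.** *Let $0<\alpha<1$, $0<\sigma\le L$ and $0<p<1$, and let $\xi$ be given by (9). There is $C=C(d,\alpha,\sigma,L,p)$ such that, for every $\theta\in[0,1]$ and every $f$ with $\|f\|_\alpha\le L-\sigma$, the function $F=f+\xi$ satisfies, with probability at least $1-p$,*

$$N_F(\epsilon)\le C\left(\frac{\epsilon^\alpha+\theta|F_{\min}|}{\epsilon}\right)^d\qquad\text{for all }\epsilon\in(0,1].\tag{10}$$

*Consequently, for each $\theta\in[0,1]$, almost every $F\in C^\alpha$ satisfies (10) with a constant depending on $F$.*

*Proof.* Implied constants depend only on $d,\alpha,\sigma,L,p$. Conditionally on the $U_{\ell,i}$ and $V_{\ell,i}$, the function $F$ is perturbed with strength $(a_\ell)$. Apply Lemmas 4.5 and 4.9, each with $p/2$, and assume that their conclusions hold. Since $\gamma<1$,

$$\operatorname{vol}\{g\le t\}=O(t^{d/\gamma}),\qquad\int g^{-d}\le I,\tag{11}$$

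for a constant $I$. Let $C_0$ be as in Lemma 4.8.

We show that $u(k)=O(k)$. Put

$$\lambda(j)=\frac{\log_3j}{d(1-\beta)}.$$

By (3) and Observation 4.1(d), every $k$-shallow level is at most $\lambda(k)+O(1)$. In round $j\le k$, the $k$-shallow levels above $\lambda(j)$ therefore contribute $O(1+\ln(k/j))$ selections. Their total is $O(k)$, because $\sum_{j\le k}\ln(k/j)\le k$.

It remains to count the selections of level at most $\lambda(j)$ in round $j$. We claim that the rounds $m<j\le2m$ contain $O(m)$ of them, for every $m\ge1$. Define $K$ and $\delta$ by

$$C_0K^d=m,\qquad K=2L\delta^{\alpha-1}.$$

For $j>m$, either alternative of Lemma 4.8 gives $T_j\le F_{\min}+L\delta^\alpha=F_{\min}+K\delta/2$. For $j\le2m$, Observation 4.1(d) gives $3^{\mu_j}=O(K)$. We also have $Lr^\alpha\le\frac K2\max\{r,\delta\}$ for all $r>0$. By Lemma 4.3, a cell $R$ of level $\ell$ selected in one of these rounds satisfies

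$$\textstyle\sup_Rg\le K\delta/2+18L\,3^{\mu_j-\ell}+Lr_\ell^\alpha=O\big(K\max\{3^{-\ell},\delta\}\big).$$

By (7), those with $3^{-\ell}\ge\delta$ number $O(K^d)=O(m)$. The others have $\sup_Rg=O(K\delta)$, where

$$K\delta=2L\delta^\alpha=O\big(m^{-\alpha/(d(1-\alpha))}\big).$$

Sum (6) over $\ell\le\lambda(2m)$ and use (11) and (8). The number of these cells is

$$O\big(3^{d\lambda(2m)}(K\delta)^{d/\gamma}\big)=O\Big(m^{\frac1{1-\beta}-\frac{\alpha}{\gamma(1-\alpha)}}\Big)=O(m).$$

This proves the claim. Round $1$ selects one cell, so summing over the powers of two $m<k$ gives $u(k)=O(k)$. By Lemma 4.5, $n(k)=O(k)$.

Finally, apply Lemma 4.8 with $\delta=\epsilon$ and $K=2(L\epsilon^\alpha+\theta|F_{\min}|)/\epsilon$. Its second alternative is excluded by (2). So $N_F(\epsilon)\le n(\lfloor C_0K^d\rfloor+1)=O(K^d)$, which is (10).

The law of $\xi$ does not depend on $f$, $L$ or $p$. Letting $p\to0$ gives the statement about almost every $F$. □

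**Remark 4.1.** Once a sample lies within $\epsilon$ of a minimizer, the error in function value is at most $L\epsilon^\alpha$. For $\theta=0$ and almost every $F\in C^\alpha$, the error after $n$ evaluations is thus $O(n^{-\alpha/((1-\alpha)d)})$. The bound of [6] gives $O(n^{-\alpha/(2d)})$.

**Remark 4.2.** For $\theta>0$, the bound (10) is $O(\epsilon^{-(1-\alpha)d})$ as long as $\epsilon^\alpha\ge\theta|F_{\min}|$, and it is $O(\epsilon^{-d})$ for all $\epsilon\le1$.

## 5 Lower Bounds

We now show that Theorem 4.10 is tight, and that for fixed $d$ and $\theta=0$ the dependence on $\epsilon$ and $\sigma$ in Theorem 4.6 is tight. Both examples have their minimizer at the origin. Let $P_j=[0,3^{-j}]^d$, and let $y_j$ be its center. By Observation 4.1(b) and (c), each $P_j$ is selected in some round.

**Lemma 5.1.** *Let $|F|\le L$, let the origin be a minimizer, and let $3^{-j}\ge2\epsilon$. If $P_j$ is selected in round $k$, then*

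$$N_F(\epsilon)\ge n(k-1)\ge3^{d\mu_k}\qquad\text{and}\qquad3^{\mu_k}\ge\frac{3^j\,(F(y_j)-T_k)}{18L}.$$

*Proof.* At the start of round $k$, the only sample in $P_j$ is $y_j$. So no sample is closer than $\epsilon$ to the origin. Every cell then has volume at most $3^{-d\mu_k}$, so there are at least $3^{d\mu_k}$ cells. The last inequality is Lemma 4.3. □

**Theorem 5.2.** *For every $d$ and $0<\alpha<1$, there are an open ball in $C^\alpha$ and a constant $c>0$ such that, for every $F$ in the ball, every $\theta\in[0,1]$ and every $\epsilon\in(0,1/6]$,*

$$N_F(\epsilon)\ge c\left(\frac{\epsilon^\alpha+\theta|F_{\min}|}{\epsilon}\right)^d.$$

*Proof.* With $t=2\|x\|_\infty$, define

$$f(x)=1+t^\alpha\big(4-3\cos(\pi\log_3t)\big),\qquad f(0)=1.$$

The derivative with respect to $t$ is $O(t^{\alpha-1})$, so $f\in C^\alpha$. Let $\|F-f\|_\alpha<1/(2\sqrt d)$. Then $|F|\le16$. Since $|x|^\alpha\le\sqrt d\,t^\alpha$, we have $F(x)-F(0)\ge t^\alpha/2$. So the origin is the unique minimizer, and $F_{\min}\ge1/2$.

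At $y_j$ we have $t=3^{-j}$. For odd $j$, this gives $f(y_j)-f(y_{j-1})=(7-3^\alpha)3^{-\alpha j}$. As $|y_j-y_{j-1}|=\sqrt d\,3^{-j}$, it follows that

$$F(y_j)-F(y_{j-1})\ge3^{-\alpha j}.$$

Choose an odd $j\ge1$ with $2\epsilon\le3^{-j}<18\epsilon$, and let $P_j$ be selected in round $k$. By then $y_{j-1}$ has been sampled, so

$$T_k=b_k-\theta b_k\le F(y_{j-1})-\theta F_{\min}.$$

Thus $F(y_j)-T_k\ge\epsilon^\alpha+\theta F_{\min}$, and Lemma 5.1 finishes the proof. □

Every prevalent set meets this ball. Hence no bound of smaller order than (10) holds for almost every function.

**Theorem 5.3.** *Let $\theta=0$. For every $d$ there is $c>0$ with the following property. For all $\epsilon,\sigma\in(0,1/6]$ with $\ln(1/\sigma)\le\epsilon^{-d}$, there is $f:\Delta_d\to[-1,1]$ such that*

$$N_F(\epsilon)\ge c\,\epsilon^{-d}\ln(1/\sigma)$$

*whenever $\sup|F-f|\le\sigma$ and $F$ is injective on $Z$. In particular, this holds almost surely under independent uniform noise from $[-\sigma,\sigma]$.*

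*Proof.* Put $\kappa=6\sqrt d$, fix an integer $m$ with $3^m\ge2\kappa^2$, and put $B=4\kappa^23^m$. Let $J=\lfloor c_1\ln(1/\sigma)\rfloor$, where $c_1>0$ is a small constant depending only on $d$. Taking $c_1\le1/(2\ln B)$ ensures that $B^{-J}\ge B\sigma$ whenever $J\ge1$.

Let $o$ be the center of $\Delta_d$, and let $E_i$ be the triadic cube of level $i$ around $o$. For $1\le j\le J$, define the *ring* $A_j=E_{mj}\setminus E_{mj+1}$. Set

$$f(0)=-1,\qquad f(o)=0,\qquad f=B^{-j}\text{ on }A_j,\qquad f=1\text{ elsewhere}.$$

The origin is the unique minimizer of $F$ and is never sampled, so $o$ is always the incumbent. Its cell satisfies Definition 2.1 for small $K$ and is selected in every round. This cell is therefore $E_{k-1}$ at the start of round $k$. The ring $A_j$ appears in round $mj+1$, divided into $2d$ cells.

*Many rounds are needed.* Choose $i\ge1$ with $2\epsilon\le3^{-i}<6\epsilon$, and let $P_i$ be selected in round $k^*$. We have $F(y_i)-T_{k^*}\ge2/3$. Lemma 5.1 and Observation 4.1(d) give

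$$N_F(\epsilon)\ge n(k^*-1)\ge k^*\ge c_2\epsilon^{-d},$$

where $c_2>0$ depends only on $d$. This settles the case $J=0$, so assume $J\ge1$.

*Each ring is refined evenly.* Suppose a cell $R$ of a ring is selected, with constant $K$, while the ring has a larger cell $R'$. By (1), $r(R')-r(R)\ge r(R)/(3d)$. Condition (i) gives $K(r(R')-r(R))\le2\sigma$, so $Kr(R)\le6d\sigma$. But (ii) gives $Kr(R)\ge B^{-J}-2\sigma\ge(B-2)\sigma$, a contradiction. So each round selects at most one cell of a ring, and that cell is a largest one in the ring.

Consider the start of a round $k\ge mJ+2$. Let $s_j-1$ be the number of earlier selections in $A_j$, so that $s_j\le k$. Let $\rho_j$ be the largest radius in $A_j$. We claim that

$$\kappa^{-1}\le\rho_j\,3^{mj}s_j^{1/d}\le\kappa.\tag{12}$$

For the lower bound, at most $2ds_j$ cells, each of volume at most $(2\rho_j)^d$, cover a volume of at least $\frac233^{-dmj}$. For the upper bound, let $\ell$ be the level of a largest cell of the ring. This cell and the previously selected ones are $s_j$ cells of level at most $\ell$ inside $E_{mj}$. By Observation 4.1(a), $s_j\le3^{d(\ell+1-mj)}$, which suffices because $\rho_j\le r_\ell$.

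Let $\rho_0$ be the largest radius overall and $s_0=k$. By Observation 4.1(b), the upper bound in (12) also holds for $j=0$.

*No ring falls behind.* There is $k_0\le C_1J$, with $C_1$ depending only on $d$, such that every $k\ge k_0$ satisfies $k\ge mJ+2$ and

$$r(E_{k-1})\le\frac{3^{-mJ}k^{-1/d}}{2\kappa}.$$

In such a round, let $j\in\{1,\dots,J\}$ be any index with $s_j$ minimal. By (12), $\rho_i\le\kappa^23^{m(j-i)}\rho_j$ for $0\le i\le J$. Put $v=B^{-j}$ and $K=4v/\rho_j$, and consider the scores $f(c_R)-Kr(R)$.

- A largest cell of $A_j$ has score $-3v$.
- The central cell and the cells of rings $A_i$ with $i>j$ have radius at most $\rho_j/2$. Their scores are at least $-2v$.
- Every other cell outside $A_j$ has $f(c_R)=B^{-i}$ and radius at most $\rho_i$ for some $0\le i<j$. Its score is at least $v\big(B^{j-i}-4\kappa^23^{m(j-i)}\big)\ge0$.

Since $2\sigma<v$, a cell minimizing $F(c_R)-Kr(R)$ belongs to $A_j$. For $\theta=0$, condition (i) implies (ii), so this cell is selected.

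Thus $\min_{1\le j\le J}s_j$ increases in every round from $k_0$ on, and $n(k^*-1)\ge J(k^*-k_0)$. For small enough $c_1$, we have $k_0\le C_1c_1\epsilon^{-d}\le k^*/2$. Since $J\ge\frac{c_1}2\ln(1/\sigma)$, the theorem follows. □

## 6 Conclusion

An arbitrarily small random perturbation lowers the exponent $2d$ in the convergence bound for DIRECT. For bounded functions with independent bounded noise, the exponent becomes $d$. For almost every $\alpha$-Hölder function, with $0<\alpha<1$ and $\theta=0$, it is at most $(1-\alpha)d$, and this value is attained on an open set.

Two questions remain open here. We do not know how far the factor $\log\log(1/\epsilon)$ in Theorem 4.7 can be reduced. Also, Lipschitz objectives are covered by Theorem 4.10 for every $\alpha<1$, but only with a Hölder perturbation. A Lipschitz perturbation is too weak to satisfy (3) in late rounds, so a linear bound on $n(k)$ in that setting, if it holds, needs a different argument.
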